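# A short convergence proof for two extragradient methods for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak and strong convergence theorems of Thong and Gibali for two extragradient methods with line search in a real Hilbert space. The hypotheses are theirs: the feasible set is closed and convex, a solution exists, and the operator is pseudo-monotone, sequentially weakly continuous and uniformly continuous on bounded sets. The main observation is that, along a sequence converging weakly to a non-solution, one fixed step size eventually passes the line-search test. The proof uses only basic facts about projections and weak convergence, and it never evaluates the operator outside the feasible set.

**Mathematics Subject Classification.** 47H05, 47J20, 47J25, 65K15.

**Keywords.** Variational inequality, pseudo-monotone operator, extragradient method, Armijo line search, Halpern method.

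## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:C\to H$. The variational inequality defined by these data asks for $p\in C$ with

$$\langle Ap,v-p\rangle\ge 0\quad\forall v\in C. \tag{1.1}$$

We write $S=\mathrm{VI}(C,A)$ for the set of such points.

The extragradient method of Korpelevich [8] solves (1.1) for monotone Lipschitz operators, with a step size limited by the Lipschitz constant. Iusem [7] used a line search to dispense with that constant. Thong and Gibali [14] proposed a variant of Iusem's method, together with a version anchored in the manner of Halpern [6]. They assume that $S\neq\emptyset$ and that $A$ is pseudo-monotone, sequentially weakly continuous and uniformly continuous on bounded sets. Their main results state that the first method converges weakly to a solution [14, Theorem 3.9] and that the second converges strongly to the solution nearest to the starting point [14, Theorem 3.12].

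Apart from a Fejér-type estimate, the proof in [14] has four parts.

- (a) A limiting argument shows that the line search terminates.
- (b) The inequality $\liminf_k\langle Ax_{n_k},x-x_{n_k}\rangle\ge0$, for $x\in C$, is proved along a weakly convergent subsequence. There are two cases, according to whether the step sizes stay away from zero. The second needs a comparison of projection residuals for different step sizes.
- (c) To make pseudo-monotonicity applicable, new indices $N_k$ are selected and $x$ is replaced by $x+\epsilon_kAx_{N_k}/\|Ax_{N_k}\|^2$. The perturbation is shown to vanish, and Minty's lemma is applied.
- (d) Strong convergence requires two further cases and the sequence lemmas of Maingé [9] and Xu [16].

The other proofs of comparable results known to us follow the same pattern. The case distinction in (b) also appears in [13, Lemma 4.2], and the perturbation in (c) is used in [15] and [1]. The perturbed point need not belong to $C$, so (c) requires information about $A$ outside $C$. Accordingly, [1, Theorem 3.1] and [13, Lemma 8.1] assume pseudo-monotonicity on all of $H$.

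We argue in the opposite direction, starting from a weak limit that violates (1.1) at some $v$. One auxiliary point on the segment joining the limit to $v$ shows that the violation persists along the sequence (Lemma 3.2). This replaces (c). The violation then forces the residual at step size $\lambda$ to lie between two fixed positive multiples of $\lambda$, so a single step size passes the test at all late terms (Lemma 3.3). This replaces both (a) and (b). A direct argument of a known type replaces (d). Both theorems follow with the algorithms and parameter ranges of [14], and with $A$ defined only on $C$. None of the lemmas named in (a)–(d) is assumed.

Section 2 lists the elementary facts we use. Section 3 contains the proofs, the origins of their ingredients, and an example showing that the information used in (c) is insufficient for an operator given only on $C$.

## 2. Preliminaries

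The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. Expanding the square gives

$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle\quad\forall a,b\in H. \tag{2.1}$$

**Definition 2.1.** An operator $A:C\to H$ is

1. *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$;
2. *sequentially weakly continuous* if $u_k\rightharpoonup z$ in $C$ implies $Au_k\rightharpoonup Az$.

Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and $C$ is weakly closed. Hence a sequentially weakly continuous $A$ is bounded on bounded subsets of $C$. Otherwise some weakly convergent sequence in $C$ would have an unbounded image.

The metric projection $P_C$ is nonexpansive and satisfies

$$\langle u-P_Cu,v-P_Cu\rangle\le0\quad\forall u\in H,\ v\in C; \tag{2.2}$$

see [5, Section 3]. For $x\in C$, $\lambda>0$ and $y=P_C(x-\lambda Ax)$, these two properties give

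$$\|x-y\|\le\lambda\|Ax\|,\qquad \lambda\langle Ax,y-v\rangle\le\langle x-y,y-v\rangle\quad\forall v\in C. \tag{2.3}$$

The choice $v=x$ yields

$$\|x-y\|^2\le\lambda\langle Ax,x-y\rangle. \tag{2.4}$$

By (2.3) and (2.4), $y=x$ if and only if $x\in S$.

## 3. Main results

We work under the hypotheses of [14].

**Condition 3.1.** The set $C\subset H$ is nonempty, closed and convex.

**Condition 3.2.** The operator $A:C\to H$ is pseudo-monotone and sequentially weakly continuous, and its restriction to each bounded subset of $C$ is uniformly continuous.

**Condition 3.3.** The set $S$ is nonempty.

### 3.1. Weak convergence

**Algorithm 3.1** ([14, Algorithm 3.1]).

> **Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in C$. Put $\kappa=(1-\mu)/\gamma$.
>
> **Iterative Steps:** For $n=0,1,\dots$, carry out the following with $x=x_n$.
>
> **Step 1.** Try $\lambda=\gamma,\gamma l,\gamma l^2,\dots$ in turn until $y=P_C(x-\lambda Ax)$ satisfies
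> $$\lambda\langle Ax-Ay,x-y\rangle\le\mu\|x-y\|^2. \tag{3.1}$$
> Call the accepted point $y(x)$.
>
> **Step 2.** Set $x_{n+1}=Tx$, where
> $$Tx=P_C\big(x-\beta(x)Ay(x)\big),\qquad \beta(x)=\kappa\frac{\|x-y(x)\|^2}{\|Ay(x)\|^2},$$
> with $\beta(x)=0$ if $y(x)=x$.

In [14] the iteration stops if $y(x)=x$ or $Ay(x)=0$. By Section 2 and Lemma 3.4 below, this happens only at a solution. Our convention $\beta(x)=0$ lets the iteration continue at such a point and leaves all other runs unchanged.

The first lemma says that a violation of (1.1) at a weak limit persists along the sequence.

**Lemma 3.2.** *Let Conditions 3.1 and 3.2 hold, let $u_k\rightharpoonup z$ in $C$, and let $v\in C$ satisfy $\langle Az,z-v\rangle>0$. Then*
$$\liminf_{k\to\infty}\langle Au_k,u_k-v\rangle>0.$$

*Proof.* By continuity, we can fix $s\in(0,1)$ so small that $w=z+s(v-z)\in C$ satisfies

$$\langle Aw,z-w\rangle=s\langle Aw,z-v\rangle>0. \tag{3.2}$$

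For large $k$ we then have $\langle Aw,u_k-w\rangle>0$, so $\langle Au_k,u_k-w\rangle\ge0$ by pseudo-monotonicity. Since $Au_k\rightharpoonup Az$,

$$\langle Au_k,u_k-v\rangle\ge\langle Au_k,w-v\rangle\to(1-s)\langle Az,z-v\rangle>0. \qquad\square$$

**Lemma 3.3.** *Under Conditions 3.1 and 3.2, Step 1 terminates at every $x\in C$. Moreover, if $u_k\rightharpoonup z$ in $C$ and $z\notin S$, then*
$$\liminf_{k\to\infty}\|u_k-y(u_k)\|>0.$$

*Proof.* Let $u_k\rightharpoonup z\notin S$. By Lemma 3.2, after discarding finitely many terms, there are $v\in C$ and $\delta>0$ with $\langle Au_k,u_k-v\rangle\ge\delta$ for all $k$. Put $M=\sup_k\|Au_k\|<\infty$.

Let $x$ be any $u_k$, let $0<\lambda\le\gamma$, and let $y=P_C(x-\lambda Ax)$. By (2.3), $\|x-y\|\le M\lambda$, so all these points $x$ and $y$ lie in one bounded set $B\subset C$. Again by (2.3),

$$\lambda\delta\le\lambda\langle Ax,x-y\rangle+\lambda\langle Ax,y-v\rangle\le\langle x-y,\ \lambda Ax+y-v\rangle.$$

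The vectors $\lambda Ax+y-v$ are uniformly bounded. Hence there is $c>0$, independent of $k$ and $\lambda$, such that

$$c\lambda\le\|x-y\|\le M\lambda. \tag{3.3}$$

By the upper bound and uniform continuity on $B$, there is an integer $m\ge0$, independent of $k$, such that $\|Ax-Ay\|\le\mu c$ when $\lambda=\gamma l^m$. For this $\lambda$, the lower bound gives

$$\lambda\langle Ax-Ay,x-y\rangle\le\mu c\lambda\|x-y\|\le\mu\|x-y\|^2.$$

Thus Step 1 at $u_k$ accepts some $\lambda\ge\gamma l^m$, and (3.3) gives $\|u_k-y(u_k)\|\ge c\gamma l^m$.

Applied to a constant sequence, this argument proves termination at every point of $C\setminus S$. At a point of $S$ the first trial is accepted, because $y=x$. $\square$

The next lemma combines this with the Fejér-type estimate of [14].

**Lemma 3.4.** *Let Conditions 3.1–3.3 hold. Then $Ay(x)\ne0$ whenever $y(x)\neq x$, so $T:C\to C$ is well defined. Put $t(x)=\beta(x)\|Ay(x)\|$.*

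*(i) For $x\in C$ and $p\in S$,*
$$\|Tx-x\|\le t(x),\qquad\|Tx-p\|^2\le\|x-p\|^2-t(x)^2.$$

*(ii) If $u_k\rightharpoonup z$ in $C$ and $t(u_k)\to0$, then $z\in S$.*

*Proof.* Write $y=y(x)$, let $\lambda\le\gamma$ be the accepted step size, and let $p\in S$. Pseudo-monotonicity gives $\langle Ay,y-p\rangle\ge0$. Together with (2.4) and (3.1), this yields

$$\langle Ay,x-p\rangle\ge\langle Ay,x-y\rangle\ge\frac{1-\mu}{\lambda}\|x-y\|^2\ge\kappa\|x-y\|^2.$$

Hence $Ay\neq0$ if $y\ne x$, and $\beta(x)\langle Ay,x-p\rangle\ge t(x)^2$. Since $P_C$ is nonexpansive, $\|Tx-x\|\le t(x)$ and

$$\|Tx-p\|^2\le\|x-p-\beta(x)Ay\|^2\le\|x-p\|^2-2t(x)^2+t(x)^2.$$

This proves (i). In (ii), the sequence $\{y(u_k)\}$ is bounded by (2.3), so $\{Ay(u_k)\}$ is bounded too. Therefore

$$\kappa\|u_k-y(u_k)\|^2=t(u_k)\|Ay(u_k)\|\to0,$$

and Lemma 3.3 gives $z\in S$. $\square$

**Theorem 3.5** ([14, Theorem 3.9]). *Under Conditions 3.1–3.3, the iterates of Algorithm 3.1 converge weakly to a point of $S$.*

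*Proof.* By Lemma 3.4(i), for every $p\in S$,

$$t(x_n)^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2.$$

So $\|x_n-p\|$ converges, $\{x_n\}$ is bounded, and $t(x_n)\to0$. By Lemma 3.4(ii), every weak subsequential limit lies in $S$.

We finish with Opial's argument [11]. If $z$ and $z'$ are two such limits, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and hence so does $\langle x_n,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. A bounded sequence with only one weak subsequential limit converges weakly. $\square$

**Remark 3.6.** The proof also covers [14, Remark 3.8]: weak continuity can be omitted if $A$ is monotone, that is, if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. We used weak continuity only in the last line of Lemma 3.2 and to bound $A$ on bounded sets. For monotone $A$, the point $w$ of (3.2) satisfies

$$\langle Au_k,u_k-w\rangle\ge\langle Aw,u_k-w\rangle\to\langle Aw,z-w\rangle>0,$$

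so it can serve as $v$ in Lemma 3.3. Also, a uniformly continuous map on a bounded convex set is bounded, as one sees by cutting each segment into a fixed number of short pieces.

### 3.2. Strong convergence

The second method of [14] averages each step with the starting point.

**Condition 3.4.** The numbers $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Algorithm 3.7** ([14, Algorithm 3.11]).

> **Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in C$.
>
> **Iterative Steps:** For $n=0,1,\dots$, compute $Tx_n$ as in Algorithm 3.1 and set
> $$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n.$$

Here too, we let the iteration continue if it meets $S$.

**Theorem 3.8** ([14, Theorem 3.12]). *Under Conditions 3.1–3.4, the set $S$ is closed and convex, and the iterates of Algorithm 3.7 converge strongly to $p=P_Sx_0$.*

*Proof.* **Claim 1.** *The set $S$ is closed and convex, and $\{x_n\}$ is bounded.*

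We have

$$S=\bigcap_{w\in C}\{z\in C:\langle Aw,z-w\rangle\le0\}.$$

Indeed, pseudo-monotonicity gives the inclusion $\subset$, and (3.2) excludes every $z\in C\setminus S$ from the right-hand side. So $S$ is closed and convex, and $p$ is defined. By Lemma 3.4(i),

$$\|x_{n+1}-p\|\le\alpha_n\|x_0-p\|+(1-\alpha_n)\|x_n-p\|,$$

and induction gives $\|x_n-p\|\le\|x_0-p\|$.

**Claim 2.** *Put $a_n=\|x_n-p\|^2$. For each $\varepsilon>0$ there is $N$ such that*

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\varepsilon\quad\forall n\ge N. \tag{3.4}$$

By (2.1) and Lemma 3.4(i),

$$a_{n+1}\le(1-\alpha_n)\big(a_n-t(x_n)^2\big)+2\alpha_n\langle x_0-p,x_{n+1}-p\rangle.$$

If the claim fails, then along some subsequence

$$\alpha_n\varepsilon+(1-\alpha_n)t(x_n)^2<2\alpha_n\langle x_0-p,x_{n+1}-p\rangle, \tag{3.5}$$

and we may assume that $x_n\rightharpoonup z$ along it. All limits in the rest of this claim are taken along this subsequence. The right-hand side of (3.5) tends to zero, so $t(x_n)\to0$, and $z\in S$ by Lemma 3.4(ii). Moreover,

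$$\|x_{n+1}-x_n\|\le\alpha_n\|x_0-x_n\|+t(x_n)\to0,$$

so $x_{n+1}\rightharpoonup z$. Dividing (3.5) by $\alpha_n$ and passing to the limit gives $\varepsilon\le2\langle x_0-p,z-p\rangle$. This contradicts (2.2) for $P_S$ and proves the claim.

Iterating (3.4), we obtain

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j).$$

The product tends to zero because $\sum_j\alpha_j=\infty$. Hence $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. $\square$

**Remark 3.9.** Several ingredients are borrowed.

1. The choice of $w$ in (3.2) is Minty's device [10], used for pseudo-monotone operators in [3]. Lemma 3.2 adapts the classical proof that a monotone hemicontinuous operator is pseudo-monotone in the different sense of Brézis [2].
2. Bounding a violation of (1.1) by a projection residual is standard. See, for instance, Dang and Lan [4, Proposition 3.8], who also analyze a line search in finite dimensions without the usual monotonicity property of the residual.
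3. The computation in Lemma 3.4(i) is that of [14].
4. Keeping the negative term in the Halpern recursion, as in Claim 2, is a known way to avoid a case distinction. A sequence lemma with the same purpose is in [12]. The final product estimate is the usual proof of Xu's lemma [16].

The contribution of this note is the route through Lemmas 3.2 and 3.3.

The perturbation argument (c) of the Introduction uses weak continuity only to obtain $\liminf_k\|Au_k\|>0$, whereas Lemma 3.2 uses it in a direction along $C$. The following example shows that the bound on the norms is not enough when $A$ is pseudo-monotone only on $C$.

**Example.** Let $e_0,e_1,\dots$ be an orthonormal basis of $H=\ell_2$, let $C=\{e_0\}^\perp$, and put $u_k=e_1+e_k$ for $k\ge2$. For $x\in C$ define

$$\varphi(x)=\inf_{k\ge2}\Big(\|x-u_k\|+\frac1k\Big),\qquad Ax=e_0+\varphi(x)x.$$

The function $\varphi$ is $1$-Lipschitz, so $A$ is Lipschitz on bounded sets. It is also positive, because at most one $u_k$ lies within distance $1/2$ of a given point. For $x,y\in C$ we have

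$$\langle Ax,y-x\rangle=\varphi(x)\langle x,y-x\rangle,\qquad\langle Ay,y-x\rangle\ge\varphi(y)\langle x,y-x\rangle.$$

Thus $A$ is pseudo-monotone on $C$ and $S=\{0\}$.

Now $\|Au_k\|\ge1$, and $\langle Au_k,x-u_k\rangle\to0$ for every $x\in C$ because $\varphi(u_k)\le1/k$. Nevertheless $u_k\rightharpoonup e_1\notin S$. This does not conflict with the results above, since $Au_k\to e_0\ne Ae_1$ and so $A$ is not sequentially weakly continuous.

## 4. Conclusions

We have reproved the two convergence theorems of [14] under their stated hypotheses, using only values of $A$ on $C$. A violation of the variational inequality at a weak limit persists along the sequence and yields the two-sided bound (3.3). This bound both terminates the line search and excludes non-solutions as weak limits of the iterates. No perturbed test points, comparison of residuals, or case analysis of the step sizes are needed.

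## References

Statement numbers in [1], [4] and [13] refer to the arXiv versions.

[1] Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. **287**, 49–60 (2020). arXiv:1808.08084

[2] Brézis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115–175 (1968)

[3] Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)

[4] Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015). arXiv:1311.2776

[5] Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)

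[6] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[7] Iusem, A.N.: An iterative algorithm for the variational inequality problem. Comput. Appl. Math. **13**, 103–114 (1994)

[8] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)

[9] Maingé, P.E.: A hybrid extragradient-viscosity method for monotone operators and fixed point problems. SIAM J. Control Optim. **47**, 1499–1515 (2008)

[10] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

[11] Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)

[12] Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)

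[13] Shehu, Y., Iyiola, O.S., Li, X.-H., Dong, Q.-L.: Convergence analysis of projection method for variational inequalities. Comput. Appl. Math. **38**, 161 (2019). arXiv:2101.09081

[14] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

[15] Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018). Corrigendum: **185**, 300–301 (2020)

[16] Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
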